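# Optimal dimension-distortion trade-offs for learning hyperbolic representations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hyperbolic embeddings are widely used for data that resemble a tree, with the resemblance measured by Gromov's four-point constant $\delta$. However, the strong guarantees for these embeddings require either an exact tree or a growth condition. For general $\delta$-hyperbolic data on $n$ points, the best additive distortion known to us is $O(\delta\log n)$, and this bound does not improve with the dimension. We show that the optimal distortion in dimension $d$, with freely chosen curvature, is $\Theta\big(\delta(\frac{\log n}{d}+\log\log n)\big)$. We then consider embeddings that are learned from a sample and may fail on a fresh pair with probability $\epsilon$. As $\epsilon\to0$ and $d\to\infty$, their minimax distortion is $(1+o(1))\,\delta\big(\frac1d\log_2\frac1\epsilon+\log_2\log_2\frac1\epsilon\big)$, and $\Theta(1/\epsilon)$ samples are necessary and sufficient. Finally, we prove that no Hadamard manifold or mixed-curvature product of the same dimension improves the worst-case distortion by more than a constant factor.

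## 1 Introduction

Representation learning in hyperbolic space rests on a strong guarantee for trees: with a suitable curvature, every finite tree embeds into the hyperbolic plane with arbitrarily small distortion [Sarkar, 2011]. This property underlies many methods for embedding taxonomies, networks and images [Nickel and Kiela, 2017; Sala et al., 2018].

Real data, however, are rarely exact trees. In practice one computes the Gromov hyperbolicity $\delta$ of the data, takes a small value as evidence for a hyperbolic model, and sometimes uses it to set the curvature [Chami et al., 2019; Khrulkov et al., 2020]. The general guarantee behind this practice is Gromov's theorem that $n$ such points fit a tree with additive error $O(\delta\log n)$ [Gromov, 1987]. That route uses only two dimensions, whereas practitioners use many more. What does a small $\delta$ guarantee in dimension $d$? Would a richer geometry guarantee more?

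We answer both questions with matching upper and lower bounds. Our contributions are:

1. We give an efficient embedding into $d$-dimensional hyperbolic space with additive distortion $O\big(\delta(\frac{\log n}d+\log\log n)\big)$. This order is optimal for every $d\ge2$, even if the curvature is tuned to the data (Thm. 5.1). We also find the leading constants of both terms.
2. We extend the embedding to unseen points and determine the minimax distortion of the resulting learning problem, asymptotically exactly, together with its sample complexity (Thm. 5.2 and Prop. 3.3).
3. We show that the lower bound persists, up to a constant, in all Hadamard manifolds and all products of hyperbolic, Euclidean and spherical spaces (Thm. 5.3).

By the first contribution, about $\log n/\log\log n$ dimensions give an exponential improvement over tree fitting. By the third, this already attains the best worst-case order available in any of these geometries, in any dimension.

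**Related work.** Tree fitting is a standard route to hyperbolic representations [Sonthalia and Gilbert, 2020], and Gromov's bound remains the reference guarantee in recent work [Houedry et al., 2025]. The closest earlier result is by Bonk and Schramm [2000]. They embed geodesic hyperbolic spaces of *bounded growth* into a rescaled hyperbolic space with bounded additive error, where the dimension and the error depend on the growth. Verbeek and Suri [2014] develop this direction for graphs, including embeddings that may fail on a fraction of the pairs. We assume no growth condition, and show that bounded error is then impossible.

Our upper bounds combine known tools. We use the cone construction of Bonk and Schramm, with the embeddings of Bourgain [1985] and Matoušek [1990] in place of Assouad's theorem. Random projection of the horizontal coordinates appears in Benjamini and Makarychev [2009], and our treatment of unseen points adapts the beacon method of Abraham et al. [2005].

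Most of the work lies in the lower bounds, which must hold at all curvatures at once without losing the leading constant. Their Euclidean ancestors are the topological argument of Matoušek [1990] and the expander arguments of Linial et al. [1995] and Abraham et al. [2011]. We also use cones over expanders [Kondo, 2012] and conformal centering [Hersch, 1970]. For general Hadamard manifolds we use the midpoint argument of Eskenazis et al. [2019].

## 2 Background and notation

Throughout, $\log$ is to base 2, $\|\cdot\|$ is the Euclidean norm, and $C,c$ are positive universal constants. The published results that we use are stated in Appendix A.

### 2.1 Hyperbolic space

Write $x*x'=x_0x_0'-\sum_{i\ge1}x_ix_i'$ for the Minkowski product. The *Lorentz model* is $\mathbb L^d=\{x\in\mathbb R^{d+1}:x*x=1,\ x_0>0\}$. For a scale $s>0$, let $\mathbb H^d_s$ be this set with the distance $d_s$ given by
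$$\cosh\big(d_s(x,x')/s\big)=x*x'.$$
Its curvature is $-1/s^2$. In the isometric *half-space model*, points are pairs $(z,h)\in\mathbb R^{d-1}\times(0,\infty)$, and
$$d_s\big((z,h),(z',h')\big)=2s\ln\frac{N}{\sqrt{hh'}},\qquad N=\frac{\sqrt{\|z-z'\|^2+(h-h')^2}+\sqrt{\|z-z'\|^2+(h+h')^2}}2. \tag{2.1}$$

### 2.2 Embeddability of tree-like data

A metric space $(X,d_X)$ is *$\delta$-hyperbolic* if, for all $x,y,z,w\in X$,
$$d_X(x,y)+d_X(z,w)\le\max\{d_X(x,z)+d_X(y,w),\ d_X(x,w)+d_X(y,z)\}+2\delta. \tag{2.2}$$
The *distortion* of a map $f:X\to Y$ is $\max_{x,y}|d_Y(f(x),f(y))-d_X(x,y)|$.

Rescaling the data and the target multiplies both $\delta$ and the distortion by the same factor. **We therefore set $\delta=1$.** For general $\delta>0$, all distortions and scales below are multiplied by $\delta$. Define
$$\mathcal E(n,d)=\sup_{X}\ \inf_{s>0}\ \inf_{f:X\to\mathbb H^d_s}\ \operatorname{distortion}(f),$$
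where $X$ ranges over 1-hyperbolic spaces with at most $n$ points.

Given a base point $o$, put $|x|=d_X(o,x)$. The *Gromov product* is $(x|y)=\frac12(|x|+|y|-d_X(x,y))$, and we set $q(x,y)=2^{-(x|y)}$. Condition (2.2) with $w=o$, the triangle inequality and the definition give, respectively,
$$q(x,y)\le2\max\{q(x,z),q(z,y)\},\qquad q(x,y)\ge2^{-|x|},\qquad d_X(x,y)=|x|+|y|+2\log q(x,y). \tag{2.3}$$

### 2.3 Representation learning from a sample

Let $\mu$ be a Borel probability measure on a separable 1-hyperbolic space, both unknown. A *learner* sees the pairwise distances of finitely many i.i.d. points from $\mu$. It outputs a scale $s$ and an *encoder* $\phi$. The encoder maps a point to $\mathbb H^d_s$ using its distances to the sample and fresh randomness. The *risk at tolerance $E$* is
$$\Pr\big[\,|d_s(\phi(x),\phi(x'))-d_X(x,x')|>E\,\big],$$
where the probability is over the sample, independent $x,x'\sim\mu$, and all internal randomness. Let $\mathcal L(\epsilon,d)$ be the infimum of the tolerances at which some learner, with any sample size, has risk at most $\epsilon$ for every such $\mu$.

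## 3 Hyperbolic representation learning for tree-like data

### 3.1 The embedding algorithm

By (2.3), $q$ is close to a metric. Alg. 1 represents $q$ in the horizontal coordinates of the half-space and represents $|x|$ by the height.

> **Algorithm 1: Hyperbolic embedding**
>
> Input: base point $o$, points $x_1,\dots,x_m$, dimension $d$, parameter $\eta\in(0,1)$. Put $k=d-1$.
>
> 1. Let $\rho$ be the shortest-path metric of the complete graph on $\{1,\dots,m\}$ with edge weights $q(x_i,x_j)$.
> 2. Compute vectors $\varphi_i$ with $\rho(i,j)\le\|\varphi_i-\varphi_j\|\le D\rho(i,j)$, where $1\le D\le C\log m$.
> 3. Draw a matrix $\Gamma$ with $k$ rows and i.i.d. $N(0,1/k)$ entries.
> 4. Set $c_-=\eta^{1/k}/\sqrt e$, $c_+=1+\sqrt{2\ln(1/\eta)/k}$, $A=c_-/16$, $B=6Dc_+$, and $h(x)=\sqrt{AB}\,2^{-|x|}$.
> 5. Output the scale $s=1/\ln2$ and the map $x_i\mapsto(\Gamma\varphi_i,h(x_i))$.

Write $\Psi(a)=a+\frac12\log(1+a)$.

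**Theorem 3.1.** *Let $X=\{x_1,\dots,x_n\}$ be 1-hyperbolic, with $n\ge4$, and let $d\ge2$. With probability at least $1/2$, Alg. 1 with $o=x_1$ and $\eta=1/(2n^2)$ has distortion at most*
$$\Psi\Big(\frac{2\log n}{d-1}\Big)+\log\log n+C.$$
*Moreover, $\mathcal E(n,2)\le\log n+C$.*

The algorithm takes an expected polynomial number of operations on real numbers. Its analysis uses the logarithm in (2.1), which turns a multiplicative error in the horizontal coordinates into a small additive error. The proof is in Appendix B.1.

### 3.2 The challenge of unseen points

Thm. 3.1 needs all the data in advance, and its bound grows with $n$. To remove both limitations, we attach each new point to the sample point with which it has the largest Gromov product, and let it branch off in a random direction.

> **Algorithm 2: Encoder**
>
> Training: draw $o,x_1,\dots,x_m$ from $\mu$ and run Alg. 1. To encode $x$:
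>
> 1. Let $i$ be the smallest index minimizing $q(x,x_i)$, and put $r=q(x,x_i)$.
> 2. Draw $\xi\sim N(0,I_k/k)$ and output $\phi(x)=(\Gamma\varphi_i+r\xi,\ h(x))$.

**Theorem 3.2.** *Let $\epsilon\le1/4$ and $d\ge2$. Alg. 2 with $m=\lceil4/\epsilon\rceil$ and $\eta=\epsilon/4$ has risk at most $\epsilon$ at tolerance*
$$\Psi\Big(\frac{\log(1/\epsilon)}{d-1}\Big)+\log\log\frac1\epsilon+C.$$

The sample size has the optimal order.

**Proposition 3.3.** *In every dimension and at every finite tolerance, a learner with $m\ge2$ samples has worst-case risk at least $1/(4m)$.*

Both proofs are in Appendix B.2.

## 4 Lower bounds via the Minkowski product

Our hard instances come from one construction. Call a metric $\rho$ *admissible* if distinct points have distance at least 1 and, for all $x,y,z,w$,
$$\rho(x,y)\rho(z,w)\le2\max\{\rho(x,z)\rho(y,w),\ \rho(x,w)\rho(y,z)\}. \tag{4.1}$$
Ptolemy's inequality implies (4.1).

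**Lemma 4.1.** *Let $\rho$ be admissible and $R\ge2$. Then $d_X(x,y)=R+2\log\rho(x,y)$, for $x\ne y$, defines a 1-hyperbolic metric.*

We call $d_X$ the *lift* of $\rho$, and take $R=2$ unless stated otherwise. The proof is in Appendix C.1.

### 4.1 On the necessity of high dimension

Volume arguments alone cannot bound $\mathcal E(n,d)$ from below, because a ball of fixed radius holds arbitrarily many separated points as $s\to0$. We use topology instead.

**Theorem 4.2.** *For all $n\ge1$ and $d\ge2$,*
$$\mathcal E(n,d)\ge\frac{\log n}{\lceil d/2\rceil}-9.$$

We discretize a complex that does not embed in $\mathbb R^d$. In any embedding, two small and distant groups of points then have intersecting convex hulls. Bilinearity of the Minkowski product shows that some pair across the groups is no longer than some pair within a group, at every curvature. See Appendix C.2.

### 4.2 On the limits of high dimension

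**Theorem 4.3.** *As $n\to\infty$, we have $\inf_{d}\mathcal E(n,d)\ge(1-o(1))\log\log n$.*

The proof writes $\cosh(d_s/s)-1$ as a Minkowski product of null vectors, centers these vectors by a Lorentz transformation, and applies the spectral gap of an expander. See Appendix C.3.

### 4.3 On the choice of curvature

In the original units, Alg. 1 uses curvature $-(\ln2/\delta)^2$. Exact trees benefit from arbitrarily negative curvature. For tree-like data, a curvature more negative than ours by any fixed factor brings back the logarithmic error of tree fitting.

**Proposition 4.4.** *For every $N\ge2$ there is a 1-hyperbolic space with $N+2$ points such that any map into any $\mathbb H^d_s$ with distortion at most $E$ satisfies*
$$s\ln2\ge1-\frac{3E+1}{\log N}.$$

The proof is in Appendix C.4.

## 5 Dimension-distortion trade-off

### 5.1 Hyperbolic case

Thms. 3.1, 4.2 and 4.3 immediately give the trade-off for embedding all pairs, which Table 1 summarizes.

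**Theorem 5.1.** *For all $n$ above a universal constant and all $d\ge2$,*
$$\mathcal E(n,d)=\Theta\Big(\frac{\log n}d+\log\log n\Big).$$
*Moreover, the estimates in the first three rows of Table 1 hold as $n\to\infty$.*

| Target | Via tree fitting | Optimal distortion (this paper) |
|---|---|---|
| $\mathbb H^2$ | $O(\log n)$ | $\log n\pm O(1)$ |
| $\mathbb H^d$, with $d\to\infty$ and $d=o(\log n/\log\log n)$ | $O(\log n)$ | $(2+o(1))\frac{\log n}{d}$ |
| $\mathbb H^d$, with $d=\omega(\log n/\log\log n)$ | $O(\log n)$ | $(1+o(1))\log\log n$ |
| Best $d$-dimensional target in Thm. 5.3 | $O(\log n)$ | $\Theta\big(\frac{\log n}d+\log\log n\big)$ |

*Table 1: Worst-case additive distortion for $n$ points, in units of $\delta$.*

For the learning problem we obtain a single asymptotic formula, which also covers the range where the two terms are comparable.

**Theorem 5.2.** *For all $\epsilon$ below a universal constant and all $d\ge2$, we have $\mathcal L(\epsilon,d)=\Theta\big(\frac1d\log\frac1\epsilon+\log\log\frac1\epsilon\big)$. If $\epsilon\to0$ and $d\to\infty$, at any relative rate, then*
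$$\mathcal L(\epsilon,d)=(1+o(1))\Big(\frac1d\log\frac1\epsilon+\log\log\frac1\epsilon\Big).$$

To show that the two costs add, we join two instances. The first bounds the curvature through Prop. 4.4. This makes a volume argument available, which we combine with expansion on the second. The details are in Appendix D.1.

### 5.2 Other geometries

Mixed-curvature products [Gu et al., 2019] and higher-rank symmetric spaces [López et al., 2021] have been proposed as more flexible targets. A *Hadamard manifold* is a complete, simply connected Riemannian manifold of nonpositive curvature. Examples include the positive definite matrices and the Siegel spaces. A *mixed-curvature product* is a Riemannian product of hyperbolic spaces, Euclidean spaces and spheres, with arbitrary curvatures.

**Theorem 5.3.** *For all $n$ above a universal constant and all $d\ge2$, there is a 1-hyperbolic space with at most $n$ points for which every map into any $d$-dimensional Hadamard manifold or mixed-curvature product has distortion at least $c\big(\frac{\log n}d+\log\log n\big)$.*

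The target may be chosen after seeing the data. The proof is in Appendix D.2.

## 6 Conclusion and future work

We determined what Gromov hyperbolicity guarantees for hyperbolic representations. The optimal distortion decreases in inverse proportion to the dimension until it reaches a doubly logarithmic floor. One curvature, $-(\ln2/\delta)^2$, attains the optimal order in all dimensions.

Two questions about constants remain open. For fixed $d\ge3$, we only place the coefficient of $\log n$ in $\mathcal E(n,d)$ between $1/\lceil d/2\rceil$ and $2/(d-1)$. For $d$ of order $\log n/\log\log n$, our bounds on $\mathcal E(n,d)$ differ by a factor of up to $2+o(1)$, although those on $\mathcal L(\epsilon,d)$ match in the corresponding range.

## Appendix A. Results from the literature

**A1. Metrization** [Frink, 1937; Schroeder, 2006]. Let $q$ be symmetric and positive on pairs of distinct points, with $q(x,y)\le2\max\{q(x,z),q(z,y)\}$ for distinct $x,y,z$. The shortest-path metric $\rho$ with edge weights $q$ satisfies $q/4\le\rho\le q$ on pairs of distinct points.

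**A2. Euclidean embeddings** [Bourgain, 1985; Linial et al., 1995; Matoušek, 1990]. Every metric $\rho$ on $m\ge2$ points has a map $\varphi$ into Euclidean space with $\rho(i,j)\le\|\varphi_i-\varphi_j\|\le D\rho(i,j)$ and $D\le C\log m$. It is computable in randomized polynomial time. There is also such a map into the real line with $D\le Cm$.

**A3. Van Kampen–Flores theorem** [Matoušek, 2003]. Every continuous map from the $k$-skeleton of the $(2k+2)$-simplex to $\mathbb R^{2k}$ identifies two points that lie in disjoint faces.

**A4. Ramanujan graphs** [Lubotzky et al., 1988]. Fix a prime $p\equiv1\pmod 4$. For every sufficiently large $n'$, there is a connected $(p+1)$-regular graph with $n\in[n'/2,n']$ vertices and girth at least $\frac23\log_pn$. Its normalized adjacency matrix has norm at most $\lambda=2\sqrt p/(p+1)$ on vectors of mean zero. (Take their graphs $X^{p,p'}$ for primes $p'\equiv1\pmod{4p}$. The range of sizes follows from the prime number theorem for arithmetic progressions.)

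**A5. Nonpositive curvature** [Bridson and Haefliger, 1999; Foertsch et al., 2007; Sturm, 2003]. The Euclidean cone over a finite metric graph with no cycle shorter than $2\pi$ is CAT(0). All CAT(0) spaces, including Euclidean spaces, satisfy Ptolemy's inequality.

A $d$-dimensional Hadamard manifold $M$ is homeomorphic to $\mathbb R^d$ and has convex balls. The Fréchet mean of finitely many weighted points of $M$ depends continuously on the weights and lies in every closed ball that contains the points. Midpoints satisfy
$$d_M(z,\operatorname{mid}(x,y))^2+\tfrac14d_M(x,y)^2\le\tfrac12d_M(z,x)^2+\tfrac12d_M(z,y)^2. \tag{A.1}$$

**A6. Strong hyperbolicity** [Nica and Špakula, 2016]. In $\mathbb H^d_s$, for any base point, $e^{-(x|y)/s}\le e^{-(x|z)/s}+e^{-(z|y)/s}$.

## Appendix B. Embedding and learning

### B.1 The embedding algorithm

We first bound the error of a single pair.

**Lemma B.1.** *Let $0<A\le B$, $h(x)=\sqrt{AB}\,2^{-|x|}$ and $s=1/\ln2$. If $Aq(x,y)\le\|z-z'\|\le Bq(x,y)$, then*
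$$\big|d_s\big((z,h(x)),(z',h(y))\big)-d_X(x,y)\big|\le\log(B/A)+2.$$

*Proof.* Write $q=q(x,y)$. The quantity $N$ in (2.1) satisfies
$$\|z-z'\|\le N\le\|z-z'\|+\max\{h(x),h(y)\}.$$
By (2.3), both heights are at most $\sqrt{AB}\,q\le Bq$. Hence $Aq\le N\le2Bq$. By (2.1) and the identity in (2.3), the signed error equals $2\log\big(N/(\sqrt{AB}\,q)\big)$. This lies between $-\log(B/A)$ and $\log(B/A)+2$. ∎

For $\xi\sim N(0,I_k/k)$, the standard tail bounds are $\Pr[\|\xi\|^2\le\tau]\le(e\tau)^{k/2}$ for $\tau<1$, and $\Pr[\|\xi\|\ge1+u/\sqrt k]\le e^{-u^2/2}$ for $u\ge0$. With the parameters of Alg. 1, they give
$$\Pr\big[c_-\le\|\xi\|\le c_+\big]\ge1-2\eta. \tag{B.1}$$
Substituting the definitions of $A$ and $B$ gives
$$\log(B/A)\le\Psi\big(\log(1/\eta)/k\big)+\log\log m+C. \tag{B.2}$$

*Proof of Theorem 3.1.* By (2.3), A1 and A2, distinct indices satisfy
$$q(x_i,x_j)/4\le\|\varphi_i-\varphi_j\|\le Dq(x_i,x_j). \tag{B.3}$$
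The vector $\Gamma(\varphi_i-\varphi_j)$ has the law of $\|\varphi_i-\varphi_j\|\xi$. By (B.1), all pairs satisfy the hypothesis of Lemma B.1, except with probability $2\eta\binom n2\le1/2$. The bound follows from (B.2), since $\log(1/\eta)=2\log n+1$ and $\Psi$ is Lipschitz on $[0,\infty)$.

For $d=2$, use the line embedding of $\rho$ from A2 as the horizontal coordinate. Lemma B.1 then applies with $A=1/4$ and $B=Cn$. ∎

### B.2 Unseen points

*Proof of Theorem 3.2.* Let $x,x'$ be the test points and put $q=q(x,x')$. Let $(i,r)$ and $(i',r')$ be the values that the encoder computes for them.

Conditionally on $o$ and $x$, the points $x_1,\dots,x_m,x'$ are exchangeable. The event $r>q$ says that $x'$ is the unique minimizer of $q(x,\cdot)$ among them, so it has probability at most $1/(m+1)$. The same holds for $r'>q$. Thus $r,r'\le q$, except with probability $\epsilon/2$.

Conditionally on all the points and on $\varphi$, the difference of the two horizontal coordinates has the law of $\sigma\xi$, where
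$$\sigma^2=\|\varphi_i-\varphi_{i'}\|^2+r^2+r'^2.$$

We compare $\sigma$ with $q$. If $i=i'$, then (2.3) gives $q\le2\max\{r,r'\}\le2\sigma$. If $i\ne i'$, two applications of (2.3), followed by (B.3), give
$$q\le4\max\{r,\ q(x_i,x_{i'}),\ r'\}\le16\sigma.$$
Conversely, when $r,r'\le q$, two applications of (2.3) give $q(x_i,x_{i'})\le4q$. Therefore $\sigma\le4Dq+2q\le6Dq$.

By (B.1), the hypothesis of Lemma B.1 holds except with total probability $\epsilon/2+2\eta=\epsilon$. Now apply (B.2). ∎

*Proof of Proposition 3.3.* Let $E$ be the tolerance. Take $\mu$ uniform on $2m$ points with all pairwise distances equal to $2E+1$. This space is 0-hyperbolic.

Condition on the sample and on the learner's output. The set $U$ of unsampled points has size at least $m$. All its points have the same distances to the sample, so their codes have the same law. Let $\gamma$ be the probability that two independent such codes are within distance $E$.

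A test pair $(u,u)$ with $u\in U$ fails with probability $1-\gamma$. A pair of distinct points of $U$ fails with probability at least $\gamma$. The conditional risk is therefore at least
$$\frac{|U|(1-\gamma)+|U|(|U|-1)\gamma}{4m^2}\ge\frac{|U|}{4m^2}\ge\frac1{4m}.\qquad∎$$

## Appendix C. Lower bounds

### C.1 The lift

*Proof of Lemma 4.1.* For distinct $x,y,z$, we have $\rho(x,y)\le\rho(x,z)+\rho(z,y)\le2\rho(x,z)\rho(z,y)$, because both summands are at least 1. Taking logarithms and using $R\ge2$ proves the triangle inequality for $d_X$.

For four distinct points, (2.2) with $\delta=1$ follows by taking logarithms in (4.1). If two of the points coincide, (2.2) follows from the triangle inequality. ∎

### C.2 The topological instance

Fix integers $k,t\ge1$. Let $\Sigma$ be the set of nonnegative vectors in $\mathbb R^{2k+3}$ with coordinate sum $t(k+1)$ and at most $k+1$ nonzero coordinates. This is the $k$-skeleton of a $(2k+2)$-simplex. Let $V=\Sigma\cap\mathbb Z^{2k+3}$. Then
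$$|V|\le\binom{2k+3}{k+1}\binom{t(k+1)+k}{k}\le16^k(3et)^k\le(256t)^k. \tag{C.1}$$

For $u\ne v$ in $V$, put $\rho(u,v)=\sqrt{1+\|u-v\|^2/(k+1)}$. This is the Euclidean distance between the vectors $(u/\sqrt{k+1},e_u/\sqrt2)$ and $(v/\sqrt{k+1},e_v/\sqrt2)$, where the $e_v$ are orthonormal. So $\rho$ is admissible. Let $d_X$ be its lift. We use two kinds of pairs:

- A pair is *short* if $\|u-v\|^2\le k+1$. Then $d_X(u,v)\le3$.
- A pair is *far* if $u$ and $v$ have disjoint supports. By Cauchy–Schwarz, $\|u-v\|^2=\|u\|^2+\|v\|^2\ge2t^2(k+1)$. Then $d_X(u,v)\ge3+2\log t$.

For $x\in\Sigma$, define weights $\alpha_v(x)$, $v\in V$, that sum to one and are proportional to $\max\{0,1-\|x-v\|_\infty\}$. The normalizing sum is positive: the fractional parts of the coordinates of $x$ add up to an integer $j$, and rounding $j$ non-integer coordinates up and the others down gives a point of $V$ with positive weight. Hence the weights are continuous in $x$.

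If $\alpha_v(x)>0$, then $v_i\in\{\lfloor x_i\rfloor,\lceil x_i\rceil\}$ for every $i$. It follows that the support of $v$ lies in that of $x$, and that any two points with positive weight at $x$ form a short pair.

*Proof of Theorem 4.2.* Let $k=\lceil d/2\rceil$ and $t=\lfloor n^{1/k}/256\rfloor$. If $t=0$, the claimed bound is negative. Otherwise, $|V|\le n$ by (C.1), and $\log t\ge(\log n)/k-9$.

Let $f:V\to\mathbb H^d_s$ have distortion $E$. In the Lorentz model, set
$$P(x)=\sum_v\alpha_v(x)f(v)\in\mathbb R^{d+1}.$$
Since $P_0>0$, the map $x\mapsto(P_1(x),\dots,P_d(x))/P_0(x)$ is continuous from $\Sigma$ to $\mathbb R^d\subseteq\mathbb R^{2k}$. By A3, there are $x,x'$ with disjoint supports such that $P=P(x)$ and $P'=P(x')$ are positive multiples of each other. Consequently,
$$(P*P')^2=(P*P)(P'*P').$$

By bilinearity, $P*P$ and $P'*P'$ are averages of $f(u)*f(v)$ over short pairs. Both lie in $[1,\cosh((3+E)/s)]$. Likewise, $P*P'$ is an average over far pairs. So some far pair has embedded distance at most $3+E$. This gives $3+2\log t-E\le3+E$, that is, $E\ge\log t$. ∎

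### C.3 The expander instance

Fix a prime $p\equiv1\pmod4$ with $p\ge17$, and fix $\theta\in(0,1/4]$. Let $G$ be a graph from A4, with vertex set $V$ of size $n$, girth $g$ and graph distance $d_G$. Note that $\lambda<1/2$. Define
$$\rho(u,v)=\frac{\sin\big(\pi\min\{d_G(u,v)/g,\ 1/2\}\big)}{\sin(\pi/g)}.$$
Give each edge length $2\pi/g$. Up to a constant factor, $\rho$ is then the distance between points at radius one in the Euclidean cone over $G$. By A5 it is a metric satisfying Ptolemy's inequality. Its smallest nonzero value is 1, so it is admissible. Also, $\rho\ge\frac2\pi\min\{d_G,g/2\}$.

In this instance, call a pair *far* if $d_G(u,v)>\theta\log_{p+1}n$. Each vertex is far from all but at most $2n^\theta$ vertices, counting itself. Since $g/2\ge\theta\log_{p+1}n$, the lift with parameter $R$ satisfies
$$d_X=R\ \text{ on edges},\qquad d_X\ge R+2\log\log n-O_{p,\theta}(1)\ \text{ on far pairs}. \tag{C.2}$$

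For a map $f:V\to\mathbb H^d_s$, put
$$K_{uv}=f(u)*f(v)-1=2\sinh^2\frac{d_s(f(u),f(v))}{2s}.$$

**Lemma C.1 (Centering).** *If $f$ is injective and $n\ge3$, there are weights $w_v>0$ and unit vectors $y_v\in\mathbb R^{d+1}$ such that*
$$\sum_vy_v=0,\qquad w_uw_vK_{uv}=1-\langle y_u,y_v\rangle\quad\text{for all }u,v.$$

*Proof.* Put $F_v=(f(v),1)\in\mathbb R^{d+2}$, so that $F_u*F_v=K_{uv}$. Each $F_v$ is null and has a positive zeroth coordinate. Hence $F_v=(1,y_v)/w_v$ with $w_v>0$ and $\|y_v\|=1$. This gives the second identity, and the $y_v$ are distinct because $f$ is injective.

For $z=(z_0,\bar z)\in\mathbb L^{d+1}$, let
$$\Phi(z)=\sum_v\ln(z*F_v)=\sum_v\ln\frac{z_0-\langle\bar z,y_v\rangle}{w_v}.$$
Since the $y_v$ are distinct, there is $\kappa>0$, independent of $z$, such that $z_0-\langle\bar z,y_v\rangle\ge\kappa z_0$ for all but at most one $v$. For every $v$, this quantity is at least $z_0-\|\bar z\|\ge1/(2z_0)$. Thus $\Phi(z)-(n-2)\ln z_0$ is bounded below, and $\Phi$ attains its minimum.

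Apply to all $F_v$ a Lorentz transformation that takes the minimizer to $(1,0,\dots,0)$, and redefine $w_v,y_v$ accordingly. The products $K_{uv}$ are unchanged. The first-order condition at the minimizer is $\sum_vy_v=0$. ∎

Write $\mathbb E_{\rm edge}$ for the average over ordered edges $(u,v)$. Applying A4 to each coordinate of the centered vectors gives
$$\mathbb E_{\rm edge}\big[1-\langle y_u,y_v\rangle\big]\ge1-\lambda. \tag{C.3}$$

*Proof of Theorem 4.3.* Take $\theta=1/4$ and $R=2$, and put $\beta=2n^{-3/4}$. Let $f$ have distortion $E$. After an arbitrarily small perturbation, we may assume that $f$ is injective. Let $K_e$ be the maximum of $K_{uv}$ over edges, and let $K_f$ be its minimum over far pairs. Apply Lemma C.1.

*Step 1: Remove large weights.* Let $W=\{v:w_v^2>2/K_f\}$. Since $w_uw_vK_{uv}\le2$, the set $W$ contains no far pair. Hence $|W|\le\beta n$. Put $\omega_v=0$ on $W$ and $\omega_v=\sqrt{K_f}\,w_v$ elsewhere, so that $0\le\omega_v\le\sqrt2$.

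*Step 2: Average over all pairs.* Far pairs satisfy $\omega_u\omega_v\le1-\langle y_u,y_v\rangle$. The right side is nonnegative and has average 1 over all ordered pairs. The remaining pairs form a fraction at most $\beta$. So the mean $\bar\omega$ satisfies $\bar\omega^2\le1+2\beta$. By A4,
$$\mathbb E_{\rm edge}[\omega_u\omega_v]\le\bar\omega^2+2\lambda\le1+2\beta+2\lambda.$$

*Step 3: Average over edges.* Edges that avoid $W$ satisfy $1-\langle y_u,y_v\rangle\le(K_e/K_f)\,\omega_u\omega_v$. The other edges form a fraction at most $2\beta$, and each contributes at most 2. By (C.3),
$$1-\lambda\le4\beta+\frac{K_e}{K_f}(1+2\beta+2\lambda).$$
For large $n$, this gives $K_f\le Q^2K_e$, where
$$Q=\sqrt{\frac{1+2\beta+2\lambda}{1-\lambda-4\beta}}\ge1.$$

*Step 4: Return to distances.* We have $Q\sinh x\le\sinh(Qx)$ for $x\ge0$. So, whatever the scale $s$, some far pair has embedded distance at most $Q(2+E)$. By (C.2),
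$$E\ge\frac{2}{1+Q}\log\log n-O_p(1).$$
This bound does not involve $d$. By A4, such graphs exist within a factor 2 of every large size. Letting $n\to\infty$ and then $p\to\infty$ sends $Q$ to 1. ∎

### C.4 Curvature

*Proof of Proposition 4.4.* Take the lift of the set $\{-N\}\cup\{0,1,\dots,N\}\subset\mathbb R$, with base point $o=-N$. Direct calculation gives
$$(i|i+1)\ge1+2\log N\quad(0\le i<N),\qquad(0|N)=2+\log N.$$
A map with distortion at most $E$ changes each Gromov product by at most $3E/2$. Applying A6 along the images of $0,1,\dots,N$ yields
$$e^{-(2+\log N+3E/2)/s}\le Ne^{-(1+2\log N-3E/2)/s}.$$
Hence $s\ln N\ge\log N-1-3E$. Divide by $\log N$. ∎

## Appendix D. Dimension-distortion trade-off

### D.1 The learning problem

*Proof of Theorem 5.2.* Put $L=\log(1/\epsilon)$, $a=L/d$ and $b=\log L$. Both upper bounds follow from Thm. 3.2.

For the lower bounds, consider a learner with risk at most $\epsilon$ at tolerance $E$. On a finite space, run the learner and then encode every point once, independently. Call an ordered pair of distinct points *bad* if its error exceeds $E$, and *good* otherwise. Then
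$$\sum_{u\ne v}\mu(u)\mu(v)\Pr[(u,v)\text{ is bad}]\le\epsilon. \tag{D.1}$$
If $\mu$ is uniform on fewer than $\epsilon^{-1/2}$ points, the expected number of bad pairs is below 1. Some outcome then has no bad pair, so
$$\mathcal L(\epsilon,d)\ge\mathcal E\big(\lceil\epsilon^{-1/2}\rceil-1,\ d\big). \tag{D.2}$$
Together with Thm. 5.1, this proves the first claim.

For the asymptotic formula, it suffices to consider sequences along which $a/b$ converges in $[0,\infty]$. If the limit is 0, use (D.2) and Thm. 4.3. If it is $\infty$, use (D.2) and Thm. 4.2. Assume from now on that the limit is finite and positive. Then $a\to\infty$, and we may assume $E\le a+b=O(\log L)$. Fix $\theta\in(0,1/4)$.

*Step 1: The instance.* Let $X_1$ be the space of Prop. 4.4 with $N=\lceil\epsilon^{-1/4}\rceil$. Let $X_2$ be the expander instance with $p=17$, this $\theta$, $R=L$, and $n\in[\frac12\epsilon^{\theta-1},\epsilon^{\theta-1}]$ vertices. Glue the two spaces at one point, measuring distances between them through that point.

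The result is 1-hyperbolic. If a quadruple has exactly one point in one part, replacing that point by the gluing point shifts the three sums in (2.2) equally. If it has two points in each part, the two largest sums are equal.

Let $\mu$ be the equal mixture of the uniform measures on the two parts. By (D.1), the expected number of bad pairs is at most $4\epsilon(N+2)^2=o(1)$ in $X_1$, and at most $4\epsilon n^2\le4\epsilon^\theta n$ in $X_2$. By Markov's inequality, some outcome has no bad pair in $X_1$ and $o(n)$ bad pairs in $X_2$. Fix this outcome. Prop. 4.4 gives
$$1/s\le\ln2+o(1). \tag{D.3}$$

*Step 2: Many weights are large.* Perturb the map on $X_2$ so that it is injective and good pairs have error at most $E+1$. Good edges then have embedded length at most $\ell_+=L+E+1$. Put $K_+=2\sinh^2(\ell_+/(2s))$ and apply Lemma C.1.

The quantity $1-\langle y_u,y_v\rangle$ lies in $[0,2]$, and by (C.3) its average over edges is at least $1/2$. It is therefore at least $1/4$ on a fraction at least $1/7$ of the edges. After discarding the bad edges, a fraction at least $1/8$ remains. Each remaining edge satisfies $w_uw_vK_+\ge1/4$, so it meets the set
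$$U=\{v:w_v^2\ge1/(4K_+)\}.$$
Since the graph is regular, $|U|\ge n/16$.

*Step 3: A far pair is compressed.* Let $J=n^{1-2\theta}$ and $\tau=3J^{-1/(d+1)}$. Since $a\to\infty$, we have $\tau\to0$. The unit sphere of $\mathbb R^{d+1}$ can thus be partitioned into at most $(3/\tau)^{d+1}=J$ cells of diameter at most $2\tau$.

By Cauchy–Schwarz, at least $|U|^2/J\ge n^{1+2\theta}/256$ ordered pairs from $U$ have $y_u$ and $y_v$ in the same cell. At most $2n^{1+\theta}$ pairs are not far, and $o(n)$ are bad. So some good far pair $u,v\in U$ shares a cell. For this pair,
$$K_{uv}=\frac{\|y_u-y_v\|^2}{2w_uw_v}\le8\tau^2K_+.$$

*Step 4: Evaluate the distortion.* Let $\ell_-$ be the embedded distance of this pair. By (C.2), $\ell_-\ge L+2b-E-O_\theta(1)$, which tends to infinity. By Step 3,
$$\sinh\frac{\ell_-}{2s}\le\sqrt8\,\tau\sinh\frac{\ell_+}{2s},$$
and in particular $\ell_-<\ell_+$. The derivative of $x\mapsto\ln\sinh(x/(2s))$ is at most $1/(2s)+1/x$. Using (D.3),
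$$\ln\frac1{\sqrt8\,\tau}\le(\ell_+-\ell_-)\Big(\frac1{2s}+\frac1{\ell_-}\Big)\le\big(E-b+O_\theta(1)\big)\big(\ln2+o(1)\big).$$
Finally,
$$\log\frac1\tau=\frac{(1-2\theta)\log n}{d+1}-O(1)\ge(1-3\theta-o(1))\,a.$$
Hence $E\ge b+(1-3\theta-o(1))a$. Letting $\theta\to0$ completes the proof. ∎

### D.2 Other geometries

*Proof of Theorem 5.3.* In a mixed-curvature product, replace each sphere by its ambient Euclidean space. The result is a Hadamard manifold of dimension at most $2d$. Distances do not increase, and they shrink by a factor of at most $\pi/2$. We first study a map $f$ into an arbitrary Hadamard manifold $M$ of dimension at most $2d$, and account for this factor at the end.

*Step 1: The dimension term.* Use the instance of Appendix C.2 with $k=d$ and $t=\lfloor n^{1/d}/256\rfloor$, provided $t\ge1$. Let $\ell$ be the largest embedded distance of a short pair. Map each $x\in\Sigma$ to the Fréchet mean of the points $f(v)$ with weights $\alpha_v(x)$.

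By A5, this map is continuous, and its value at $x$ is within $\ell$ of every $f(v)$ with $\alpha_v(x)>0$. By A3, two points with disjoint supports have the same image. So some far pair has embedded distance at most $2\ell$.

*Step 2: The dimension-free term.* Let $r$ be the largest even integer with $r^3\le\log n$, and put $k=r^2$. Let $V=(\mathbb Z/2r\mathbb Z)^k$, so that $|V|\le2^{r^3}\le n$. Let $\sigma$ be the $\ell_\infty$ distance on this torus.

The metric $\sqrt\sigma$ is admissible. To check (4.1), assume by symmetry that $\sigma(x,z)$ is the smallest of the four distances on its right side. The triangle inequality gives $\sigma(x,y)\le2\sigma(y,z)$ and $\sigma(z,w)\le2\sigma(x,w)$, which suffices. The lift is $d_X=2+\log\sigma$.

Let $\ell$ now be the largest embedded distance of a pair with $\sigma=1$. Following Eskenazis et al. [2019], define $g_k=f$ and
$$g_{i-1}(x)=\operatorname{mid}\big(g_i(x-e_i),\ g_i(x+e_i)\big),\qquad i=k,\dots,1.$$
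Each $g_i(x)$ is an iterated midpoint of points $f(x')$ with $\sigma(x,x')\le1$. By convexity of balls,
$$d_M(g_i(x),f(x))\le\ell. \tag{D.4}$$

Let $x$ be uniform in $V$, and let $\zeta_1,\dots,\zeta_k$ be independent uniform signs. Put $x^{(i)}=x+\sum_{j\le i}\zeta_je_j$ and $T_i=\mathbb E\,d_M\big(f(x),g_i(x^{(i)})\big)^2$. Since $x^{(i-1)}$ is uniform, (A.1) gives
$$\tfrac14\,\mathbb E\,d_M\big(g_i(x),g_i(x+2e_i)\big)^2\le T_i-T_{i-1}.$$
The right sides sum to at most $T_k\le\ell^2$. Hence some $i$ satisfies
$$\mathbb E\,d_M\big(g_i(x),g_i(x+2e_i)\big)\le2\ell/\sqrt k=2\ell/r.$$
Adding $r/2$ such steps and using (D.4) at both ends, we find $x$ with $d_M(f(x),f(x+re_i))\le3\ell$. This pair has $d_X=2+\log r$.

*Step 3: Evaluate the distortion.* Let $E$ be the distortion in the original target. We have $\ell\le3+E$ in Step 1 and $\ell\le2+E$ in Step 2. Since $3\pi/2<5$, the two instances give, respectively,
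$$3+2\log t-E\le5(3+E),\qquad 2+\log r-E\le5(2+E).$$
Using $\log t\ge(\log n)/d-9$ and $\log r\ge\frac13\log\log n-1$, we obtain
$$E\ge\frac{\log n}{3d}-5\quad\text{and}\quad E\ge\frac{\log\log n}{18}-2,$$
respectively. The first bound is vacuous when $t=0$. Choosing the instance with the larger bound proves the theorem for all sufficiently large $n$. ∎
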